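# Maximum Likelihood in Uniform Deconvolution with Unknown Noise Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a nonnegative variable is observed with additive uniform noise and does not exceed the width of that noise. For known width the nonparametric maximum likelihood estimator (MLE) is a current status estimator, with rate $n^{1/3}$ and a Chernoff limit. We ask what happens if the width is also estimated by maximum likelihood. The minimax rate is still $n^{1/3}$, but the MLE does not attain it. If the hidden variable has the same distribution as the noise, the MLEs of the width and of the distribution function converge at rate $n^{5/18}(\log n)^{1/6}$, to a multiple of the cube root of a Gamma$(1/3)$ variable. This is the exact worst case rate over a Lipschitz class. The cube root rate is lost within $L_2$-distance $n^{-1/12-\varepsilon}$ of the uniform density, and the Chernoff limit survives beyond distance $n^{-1/12+\varepsilon}$. In the first region the profile likelihood has polynomially many competing peaks, and the law of the MLE is determined by extreme value theory.

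## 1. Introduction

Let $U$ be a nonnegative random variable with distribution function $F_0$, and suppose that we only see
$$S=U+\theta_0V,$$
where $V$ is uniform on $(0,1)$ and independent of $U$. We call $\theta_0$ the width of the noise. For a width $\theta$ and a distribution $F$, the density of $S$ and the log likelihood of a sample $S_1,\dots,S_n$ are
$$g_{\theta,F}(s)=\theta^{-1}F([s-\theta,s]),\qquad \ell_n(\theta,F)=\sum_{i=1}^n\log g_{\theta,F}(S_i).\tag{1.1}$$

A known width can be scaled to $1$. If also $F_0(1)=1$, the fractional and integer parts of $S$ form a current status observation, as worked out by Groeneboom and Jongbloed [10, Section 2.1], following [11]. At points where $F_0$ has a continuous positive density $f_0$, the MLE then satisfies
$$\frac{n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}}{\{4f_0(t_0)F_0(t_0)(1-F_0(t_0))\}^{1/3}}\xrightarrow{d}\mathbb C=\operatorname{argmin}_t\{W(t)+t^2\},\tag{1.2}$$
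with $W$ two-sided Brownian motion. The density estimators of [9] and [19] also require a known width. In deblurring, however, the extent of the blur often has to be found from the data [3]. Does (1.2), or at least its rate, survive if we maximize (1.1) over $\theta$ as well?

Some restriction is needed, since a convolution with width $\theta$ is also one with width $\theta/2$. We keep the assumption behind (1.2). Thus $(\hat\theta_n,\hat F_n)$ denotes any measurable maximizer of $\ell_n$ over all $\theta>0$ and all $F$ concentrated on $[0,\theta]$. It is characterized in Section 2, and Section 3 answers the question. Within a Lipschitz class, (1.2) remains true for each fixed $F_0$ except the uniform distribution on $[0,\theta_0]$. At that distribution, and in a slowly shrinking neighborhood of it, the MLE is polynomially slower than a simple competitor, and we find its limit law.

Deconvolution with an unknown noise level has been studied by Fourier methods, see for example [2], but we know of no result on the present MLE. The closest work concerns likelihoods profiled over a monotone function in regression models [15, 7, 1]. There the information is positive, the rate is at least $n^{1/3}$, and the question raised is whether the irregularity of the profile prevents the rate $\sqrt n$. In our problem the information can vanish. For smooth parametric models that situation is treated in [16] by a higher order local expansion of the likelihood. Here the MLE leaves the contiguous neighborhood of the truth altogether.

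Section 4 expands the profile likelihood. After an interlude on Gaussian maxima in Section 5, the theorems are proved in Section 6. Three longer computations are given in the Appendix.

## 2. Unknown width and the current status model

Let $L_n(\theta)=\sup_F\ell_n(\theta,F)$ be the profile log likelihood, and let $S_{(n)}$ be the largest observation. For $u\in(0,1)$ we always write $\bar u=1-u$ and $v=u\bar u$. Define
$$C_n(u,\theta,t)=\frac{\#\{i:S_i<t\}}{u}+\frac{\#\{i:S_i>t+\theta\}}{\bar u}.$$
The following lemma combines the usual switch relation for isotonic estimators with the mixture representation of the logarithmic score [17].

**Lemma 2.1.** *If $\theta<S_{(n)}/2$, then $L_n(\theta)=-\infty$. Otherwise*
$$L_n(\theta)=-n\log\theta-\int_0^1\min_{t\in\mathbb R}C_n(u,\theta,t)\,du,\tag{2.1}$$
*the supremum over $F$ is attained, and for every maximizer $F$ and every $u$ the quantile $F^{-1}(u)$ minimizes $C_n(u,\theta,\cdot)$. The MLE exists, and $S_{(n)}/2\le\hat\theta_n\le S_{(n)}$.*

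*Proof.* Since $-\log x=\int_x^1du/u$ and $-\log(1-x)=\int_0^xdu/\bar u$, every distribution function $F$ satisfies
$$-\sum_i\log\big[F(S_i)\{1-F((S_i-\theta)-)\}\big]=\int_0^1C_n(u,\theta,F^{-1}(u))\,du.\tag{2.2}$$
If $F$ is concentrated on $[0,\theta]$, the product in brackets equals $\theta g_{\theta,F}(S_i)$, and it vanishes for $S_i>2\theta$. This gives the first claim and the inequality "$\le$" in (2.1).

For $\theta\ge S_{(n)}/2$ the function $C_n(u,\theta,\cdot)$ is lower semicontinuous and has a minimizer in $[0,\theta]$. If $N_1(t),N_2(t)$ are the two counts, then $vC_n=N_1-u(N_1-N_2)$, and $N_1-N_2$ is nondecreasing. So the smallest minimizer in $[0,\theta]$ is nondecreasing in $u$. It agrees almost everywhere with a quantile function, which gives equality in (2.1). For any maximizer, $F^{-1}(u)$ must then be a minimizer for almost all $u$. Left continuity of $F^{-1}$ and lower semicontinuity extend this to all $u$.

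Finally, $L_n(\theta)+n\log\theta$ is a nondecreasing right-continuous step function on $[S_{(n)}/2,\infty)$. It jumps only at differences $S_j-S_i$ and vanishes for $\theta\ge S_{(n)}$. ∎

The MLE is scale equivariant, so we take $\theta_0=1$ unless stated otherwise.

**Definition 2.1.** For $A>1$, $\mathcal F_A$ is the set of distribution functions $F_0$ with support $[0,b]$ for some $b\le1$, and with a density satisfying $A^{-1}\le f_0\le A$ and $|f_0(t)-f_0(t')|\le A|t-t'|$ on $[0,b]$.

From now on $F_0\in\mathcal F_A$, and $F_0$ may depend on $n$. The positive constants $c,C$ depend only on $A$, the sample size is large, and "whp" means with probability tending to one. The density $g_0$ of $S$ is $A$-Lipschitz, has support $[0,1+b]$ and equals $1$ on $[b,1]$. Its distribution function is $G$. Put
$$I=\int_0^1(f_0-1)^2\,dt=\int f_0^2\,dt-1,\qquad e_0=\sup_{[0,b]}|f_0-1|.$$
Then $1-b\le I$, and the Lipschitz condition gives $e_0\le CI^{1/3}$.

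Let $t_u=F_0^{-1}(u)$. For small $|\delta|$ and $\theta=1+\delta$, define $F_\delta$ and $g_\delta$ by
$$F_\delta^{-1}(u)=t_u-u\delta,\qquad g_\delta(s)=\theta^{-1}F_\delta(s)\{1-F_\delta(s-\theta)\}.$$
If $\delta\ge-(1-b)/2$, then $(\theta,F_\delta)$ belongs to the model and $g_\delta$ is its density. By (2.1) and (2.2), for $1+\delta\ge S_{(n)}/2$,
$$L_n(1+\delta)=\sum_i\log g_\delta(S_i)+\int_0^1\Lambda_n(u,\delta)\,du,\tag{2.3}$$
where
$$\Lambda_n(u,\delta)=C_n(u,1+\delta,t_u-u\delta)-\min_tC_n(u,1+\delta,t)\ge0.$$

**Remark 2.1.** The score of the path $g_\delta$ at $\delta=0$ is $f_0(Y)-1$, where $Y$ is the fractional part of $S$. By [10], $Y$ is uniform whatever $F_0$ is, so this score is orthogonal to all scores for $F$. Hence $I$ is the efficient information for the width.

## 3. Asymptotic behavior of the MLE

One constant enters the limit laws. Let $\mu_W(x)=\max_t\{W(x+t)-W(x)-t^2\}$. For a pair $W,W'$ of two-sided Brownian motions with correlation $\rho$, put
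$$\gamma(\rho)=\int_{\mathbb R}\operatorname{Cov}(\mu_W(0),\mu_{W'}(x))\,dx,$$
and define
$$\sigma^2=\int_0^1\Big(\frac{16}{u(1-u)}\Big)^{1/3}\{\gamma(1)-\gamma(u)-\gamma(1-u)\}\,du.\tag{3.1}$$
We show in Lemma 6.1 that $0<\sigma<\infty$.

### 3.1. Case $I=0$

Let $\nu_n=n^{5/18}(\log n)^{1/6}$.

**Theorem 3.1.** *Let $F_0$ be uniform on $[0,1]$ and let $t_0\in(0,1)$. Then*
$$\nu_n\big(\hat\theta_n-1,\ \hat F_n(t_0)-F_0(t_0)\big)\xrightarrow{d}(9\sigma\Gamma)^{1/3}\,(1,\,t_0),$$
*where $\Gamma$ has the Gamma distribution with shape $1/3$ and scale $1$. Moreover,*
$$\frac{L_n(\hat\theta_n)-L_n(1)}{n^{1/6}\sqrt{\log n}}\xrightarrow{p}\frac\sigma3.$$

The exponent has the following explanation. The first term of (2.3) falls off like $n\delta^3/3$. The second fluctuates by $n^{1/6}$. A change of width slides the two halves of the sample past each other, and part of this fluctuation is renewed each time $\delta$ moves by $n^{-1/3}$. So about $n^{1/18}$ peaks compete in the range where $n\delta^3\le n^{1/6}$.

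### 3.2. Case of general $I$

With $\delta_\pm=\max(\pm\delta,0)$, define
$$k(\delta)=\tfrac12I\delta^2+\tfrac13\delta_+^3-\tfrac23\delta_-^3.$$

**Theorem 3.2.** *Let $F_0\in\mathcal F_A$, possibly depending on $n$, and suppose that $\log(1/I)/\log n\to\kappa\in[0,\infty]$. Let $F_0(t_0)$ stay away from $0$ and $1$.*

*(i) If $\kappa<1/6$, then $n^{1/3}(\hat\theta_n-1)\to0$ in probability, and (1.2) holds.*

*(ii) If $\kappa>1/6$, put*
$$a_n=\sqrt{\{\min(\kappa,\tfrac5{18})-\tfrac16\}\log n},\qquad\beta_n=a_nn^{5/6}/\sigma,$$
*and let $\Pi_n$ be the distribution function with density proportional to $e^{-\beta_nk(\delta)}$ on $[-(1-b)/2,\infty)$. Then*
$$\sup_x\big|\mathbb P(\hat\theta_n-1\le x)-\Pi_n(x)\big|\to0,$$
*and $n^{1/3}|\hat\theta_n-1|\to\infty$ in probability. Moreover,*
$$\hat F_n(t_0)-F_0(t_0)=\{F_0(t_0)+o_p(1)\}(\hat\theta_n-1),\qquad L_n(\hat\theta_n)-L_n(1)=\{\sigma+o_p(1)\}a_nn^{1/6}.$$

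Part (i) covers every fixed $F_0\in\mathcal F_A$ other than that of Theorem 3.1. Since $I=\|f_0-1\|_2^2$, the transition takes place at distance $n^{-1/12}$ from the uniform density.

**Example 3.1.** Let $F_0$ be uniform on $[0,1-n^{-\kappa}]$, with $1/6<\kappa<5/18$. The cubic terms and the truncation in $\Pi_n$ are then negligible, and $(\beta_nn^{-\kappa})^{1/2}(\hat\theta_n-1)$ is asymptotically standard normal. So the boundary of the parameter set, which makes the limit in Theorem 3.1 one-sided, is not the cause of the slow rate.

### 3.3. Comparison with a simple estimator

Let $\mathcal P_A$ be the set of pairs $(\theta_0,F_0)$ with $\theta_0\in[\frac12,2]$ and $F_0(\theta_0\,\cdot)\in\mathcal F_A$. Define
$$\tilde g_n(s)=\tfrac12n^{-2/3}\,\#\{i:|S_i-s|\le n^{-1/3}\},\qquad\tilde\theta_n=1/\tilde g_n(S_{(n)}/2).$$

**Theorem 3.3.** *(i) Uniformly over $\mathcal P_A$,*
$$|\hat\theta_n-\theta_0|+\sup_t|\hat F_n(t)-F_0(t)|=O_p(\nu_n^{-1}),$$
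*and this rate is exact for both terms.*

*(ii) Uniformly over $\mathcal P_A$ and $t_0\le\theta_0$, both $\tilde\theta_n-\theta_0$ and $\tilde\theta_n\tilde g_n(t_0)-F_0(t_0)$ are $O_p(n^{-1/3})$. No estimator of $\theta_0$, or of $F_0(t_0)$ for fixed $t_0\in(0,1)$, has error $o_p(n^{-1/3})$ uniformly over $\mathcal P_A$.*

## 4. The profile log likelihood

Write $\hat\delta=\hat\theta_n-1$, and let
$$\Psi(\delta)=I\delta^2+|\delta|^3,\qquad\mathcal D_n=\{\delta:\ |\delta|\le n^{-1/5},\ \delta\ge-\tfrac12(1-b)-n^{-2/5}\}.$$
We start with what entropy methods give.

**Lemma 4.1.** *We have $\hat\delta=O_p(n^{-2/9})$, and $\hat\delta\in\mathcal D_n$ whp.*

*Proof.* Since $1+b-S_{(n)}=O_p(n^{-1/2})$, Lemma 2.1 shows that whp $\hat\theta_n\in[\frac12,2]$ and $\hat\delta$ obeys the lower bound in $\mathcal D_n$. For $\theta\in[\frac12,2]$ the functions $\sqrt{g_{\theta,F}}$ are uniformly bounded, unimodal and supported in $[0,4]$. Their $L_2$ bracketing entropy is therefore $O(1/\varepsilon)$ [18, Theorem 2.7.5]. For such a class the MLE has Hellinger error $O_p(n^{-1/3})$, uniformly in the true density [20, Theorem 2]. By boundedness the same holds for the $L_2$ error.

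If $\theta>1$, then $g_{\theta,F}\le1/\theta$, whereas $g_0(s)\ge1-A|s-1|$. If $\theta<1$, then $g_{\theta,F}(y)+g_{\theta,F}(y+\theta)=1/\theta$ for almost all $y\in(0,\theta)$, whereas $g_0(y)+g_0(y+\theta)\le1+Ay$. In both cases $\|g_{\theta,F}-g_0\|_2^2\ge c|\theta-1|^3$. ∎

The next two lemmas treat the two terms of (2.3) and are proved in the Appendix. Let $K(\delta)=\int g_0\log(g_0/g_\delta)$.

**Lemma 4.2.** *We have $k\ge c\Psi$ on $[-(1-b)/2,\infty)$. On $\mathcal D_n$,*
$$k\ge c\Psi-C/n,\qquad|K-k|\le Cn^{-1/15}\Psi+C/n.$$
*Whp, for all $\delta\in\mathcal D_n$,*
$$\Big|\sum_i\log\frac{g_\delta}{g_0}(S_i)+nk(\delta)\Big|\le Cn^{19/20}\Psi(\delta)+n^{1/8}.$$

For independent two-sided Brownian motions $B_1,B_2$, define
$$X_{u,\varphi}(s;y_1,y_2)=\frac{B_1(y_1+s)-B_1(y_1)}{\sqrt u}+\frac{B_2(y_2+s)-B_2(y_2)}{\sqrt{\bar u}}-\frac{\varphi s^2}{2v},$$
and let $\lambda^\tau_{u,\varphi}(y_1,y_2)$ be its maximum over $|s|\le\tau$. We use the variable $\eta=n^{1/3}\delta$, so that $|\eta|\le n^{2/15}$ on $\mathcal D_n$. Put
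$$y=y(u,\eta)=n^{1/3}t_u-u\eta,\qquad\lambda_n(u,\eta)=\lambda^{\log n}_{u,f_0(t_u)}(y,y+\eta),\qquad J_n=[n^{-1/3},1-n^{-1/3}].$$
The law of $\lambda_n(u,\eta)$ does not depend on $\eta$. We shall repeatedly use that a Brownian motion $B$ satisfies, whp,
$$|B(x)-B(x')|\le\omega_n(|x-x'|)\ \text{ on }[-n,n],\qquad\omega_n(h)=C\sqrt{\log n}\,(\sqrt h+n^{-1}).\tag{4.1}$$

**Lemma 4.3.** *The sample and $B_1,B_2$ can be constructed on one probability space so that whp the following holds for all $\delta\in\mathcal D_n$.*

*(a) For $u\in J_n$, every minimizer of $C_n(u,1+\delta,\cdot)$ has the form $t_u-u\delta+n^{-1/3}s$ with $|s|\le v^{1/3}\log n$. For all $s$ in this range,*
$$\begin{aligned}&C_n(u,1+\delta,t_u-u\delta)-C_n(u,1+\delta,t_u-u\delta+n^{-1/3}s)\\&\qquad=n^{1/3}X_{u,f_0(t_u)}(s;y,y+\eta)+O\big((v^{-1}+\eta^2v^{-2/3})\log^3n\big).\end{aligned}$$

*(b)* $\displaystyle\int_0^1\Lambda_n(u,\delta)\,du=n^{1/3}\int_{J_n}\lambda_n(u,\eta)\,du+O\big((n^{1/9}+\eta^2)\log^3n\big).$

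For Borel sets $J\subset J_n$ define
$$\Xi_J(\eta)=n^{1/6}\int_J\{\lambda_n(u,\eta)-\mathbb E\lambda_n(u,\eta)\}\,du,\qquad w(J)^2=\log n\int_Jv^{-2/3}\,du.$$
Write $\Xi_n=\Xi_{J_n}$, and let $\|\cdot\|_{\psi_1}$ be the subexponential Orlicz norm.

**Lemma 4.4.** *For $|\eta|\le n^{2/15}$ we have $\|\Xi_J(\eta)\|_{\psi_1}\le Cw(J)$. Whp, throughout this range, $|\Xi_n(\eta)|\le C\log^{3/2}n$, and $|\Xi_n(\eta)-\Xi_n(\eta')|\le n^{-1/4}$ whenever $|\eta-\eta'|\le1/n$.*

*Proof.* By Brownian scaling,
$$0\le\lambda^\tau_{u,\varphi}\le\lambda^\infty_{u,\varphi}\overset d=\{2/(\varphi v)\}^{1/3}\mu_W(0),\tag{4.2}$$
so $\|\lambda_n(u,\eta)\|_{\psi_1}\le Cv^{-1/3}$. Since $\partial y/\partial u\ge cn^{1/3}$, we can cut $(0,1)$ into intervals $P_j$ of length at most $Cn^{-1/3}\log n$ such that nonadjacent intervals involve disjoint increments of $B_1$ and of $B_2$. The Minkowski and Cauchy–Schwarz inequalities give $\|\Xi_{J\cap P_j}(\eta)\|_{\psi_1}\le Cw(J\cap P_j)$.

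For independent centered variables, Bernstein's inequality gives $\|\sum\xi_j\|_{\psi_1}^2\le C\sum\|\xi_j\|_{\psi_1}^2$. Applying this to even and odd $j$ proves the first claim. The last claim follows from (4.1). The second then follows by a union bound over the grid $n^{-1}\mathbb Z$. ∎

**Lemma 4.5.** *There is a random variable $L_n^0$ such that whp, for all $\delta\in\mathcal D_n$ with $1+\delta\ge S_{(n)}/2$,*
$$L_n(1+\delta)=L_n^0-nk(\delta)+n^{1/6}\,\Xi_n(n^{1/3}\delta)+O\big(n^{19/20}\Psi(\delta)+n^{1/8}\big).\tag{4.3}$$
*Consequently, whp,*
$$\Psi(\hat\delta)\le n^{-5/6}\log^2n,\qquad\sup_t|\hat F_n(t)-F_{\hat\delta}(t)|\le Cn^{-1/3}\log n.\tag{4.4}$$

*Proof.* Insert Lemmas 4.2 and 4.3(b) into (2.3), and use $\eta^2\log^3n\le n^{-1/20}|\eta|^3+n^{1/10}\log^9n$. This gives (4.3). Since $L_n(1+\hat\delta)\ge L_n(1)$, Lemmas 4.1, 4.2 and 4.4 give $cn\Psi(\hat\delta)\le Cn^{1/6}\log^{3/2}n$. By Lemmas 2.1 and 4.3(a), the quantile functions of $\hat F_n$ and $F_{\hat\delta}$ differ by at most $n^{-1/3}\log n$ on $J_n$. The last claim follows because $F_{\hat\delta}$ is $C$-Lipschitz. ∎

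## 5. Interlude; the maximum of a Gaussian sequence with a trend

For a fixed process with a regular covariance, results like the next one are classical [13]. Our process changes with $n$, and we only know a Hölder bound for its covariance. We therefore use the concavity method for Gaussian maxima [14].

Let $M$ be the maximum of a centered Gaussian vector with unit variances, and let $\mu$ be its median. By Ehrhard's inequality [6], $q(z)=\Phi^{-1}(\mathbb P(M\le z))$ is concave. By the Gaussian isoperimetric inequality [14], $q(z)\ge z-\mu$ for $z\ge\mu$. Trivially $q(z)\le z$. Hence the one-sided derivatives of $q$ satisfy
$$1\le q'(z)\le z/(z-\mu),\qquad z>\mu.\tag{5.1}$$

**Lemma 5.1.** *For each $n$, let $Z$ be a centered stationary Gaussian sequence with unit variance, indexed by $n^{-1}\mathbb Z$. Suppose that its covariance vanishes at lags exceeding $4\log n$, and that*
$$\mathbb E\{Z(\zeta)-Z(0)\}^2\le C|\zeta|^{1/3}\log^2n.$$
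*Let $\log T_n/\log n$ have a limit in $(0,\infty)$, and let $\alpha_n\sim\sqrt{2\log T_n}$. Let $E_n$ be compact intervals whose endpoints tend to $x_*\in[-\infty,0]$ and $+\infty$. Let $Q_n$ converge locally uniformly to a continuous function $Q$, with $Q_n(x)\ge cx^2-C$ on $E_n$.*

*For $x_0>x_*$, let $M_n^-$ and $M_n^+$ be the maxima of $\alpha_nZ(T_nx)-Q_n(x)$ over the grid points of $E_n$ with $x\le x_0$ and $x>x_0$, respectively. Then there are $z_n\sim\alpha_n$ such that*
$$(M_n^--\alpha_nz_n,\ M_n^+-\alpha_nz_n)\xrightarrow{d}(\xi^-+\log\pi^-,\ \xi^++\log\pi^+),$$
*where $\xi^\pm$ are independent standard Gumbel variables, $\pi^-=\int_{x_*}^{x_0}e^{-Q}$ and $\pi^+=\int_{x_0}^\infty e^{-Q}$.*

*Proof.* Cut the index line into blocks of length $l=\lceil\log^2n\rceil$, separated by gaps of length $\lceil4\log n\rceil+1$. Different blocks are independent. Let $M$ be the maximum of $Z$ over a block. The covering numbers of a block in the $L_2$ metric are at most $(C\varepsilon^{-1}\log n)^8$, so Dudley's entropy bound gives $\mu\le C\sqrt{\log\log n}$.

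Choose $z_n$ with $\mathbb P(M>z_n)=l/T_n$. Then $q(z_n)\sim\alpha_n$, and so $z_n\sim\alpha_n$. From (5.1) and Mills' ratio,
$$\mathbb P(M>z_n+y/\alpha_n)=\{1+o(1)\}(l/T_n)e^{-y},\tag{5.2}$$
locally uniformly in $y$. Since $q'\ge1$, the left side is also at most $(l/T_n)e^{-y/2}$ for all $y\ge0$.

A block contains at least $c\log n$ independent copies of the maximum over a gap. Thus, at all these levels, the exceedance probability for a gap is at most $C/\log n$ times that for a block.

Consider now the event that $M_n^\pm-\alpha_nz_n\le y^\pm$ for both signs. By the quadratic lower bound on $Q_n$, the probability of a violation at some $|x|>R$ tends to zero as $n\to\infty$ and then $R\to\infty$. For fixed $R$, the probability of a violation in a gap, or in one of the boundedly many incomplete blocks, also tends to zero. For the remaining blocks we multiply the probabilities given by (5.2). The logarithm of the product is a Riemann sum up to $o(1)$. Letting $R\to\infty$ gives the limit $\exp(-\pi^-e^{-y^-}-\pi^+e^{-y^+})$. ∎

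The difference of the two limit variables has a continuous distribution and is positive with probability $\pi^-/(\pi^-+\pi^+)$.

## 6. Gaussian approximation and proofs of the theorems

The covariance of $\Xi_n$ has a constant part, which does not affect the location of a maximum, and a part with short range. The proof is in the Appendix.

**Lemma 6.1.** *We have $0<\sigma<\infty$. If $I\le n^{-1/6}$, there are constants $r_n^*\ge0$ and positive semidefinite functions $r_n$ such that*
$$\operatorname{Cov}(\Xi_n(\eta),\Xi_n(\eta'))=r_n^*+r_n(\eta'-\eta)+O(n^{-c})$$
*uniformly for $|\eta|,|\eta'|\le n^{1/15}$. Here $r_n(0)\to\sigma^2$, $r_n(\zeta)=0$ for $|\zeta|>4\log n$, and $r_n(0)-r_n(\zeta)\le C|\zeta|^{1/3}\log^2n$.*

Let $\mathcal T_n=n^{-1}\mathbb Z\cap[-n^{1/15},n^{1/15}]$, and let $Z_n$ be a centered stationary Gaussian sequence with covariance $r_n$. For nonempty sets $P^\pm\subset\mathcal T_n$ and a deterministic vector $m\in\mathbb R^{\mathcal T_n}$, all depending on $n$, put
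$$\Delta(x)=\max_{P^-}(x+m)-\max_{P^+}(x+m),\qquad x\in\mathbb R^{\mathcal T_n}.$$

**Lemma 6.2.** *Let $I\le n^{-1/6}$ and $0<\chi_n\le\log n$. If $\chi_n\Delta(Z_n)$ converges in distribution, then $\chi_n\Delta(\Xi_n)$ converges to the same limit.*

*Proof.* We use Lindeberg's method with smoothed maxima, as in [4, 5]. Cut $J^0=[n^{-1/100},1-n^{-1/100}]$ into $O(n^{1/6})$ intervals $J^j$ of length at most $n^{-1/6}$, separated by gaps of length $Cn^{-4/15}$. For $\eta\in\mathcal T_n$, level $u$ only involves increments within distance $2n^{1/15}$ of $n^{1/3}t_u$. So the vectors $\Xi_{J^j}$, $j\ge1$, are independent.

The rest of $J_n$ has measure $O(n^{-1/100})$. By Lemma 4.4, omitting it changes $\Xi_n$ uniformly on $\mathcal T_n$ by $O_p(n^{-c})$, and changes its covariances by $O(n^{-c})$. The same lemma gives
$$\sum_{j\ge1}\mathbb E\max_{\mathcal T_n}|\Xi_{J^j}|^3\le Cn^{1/6}\big(n^{-1/6+1/150}\big)^{3/2}\log^{9/2}n=O(n^{-c}).\tag{6.1}$$
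This bound also holds for centered Gaussian vectors with the same covariances.

Replace each maximum in $\Delta$ by $\beta^{-1}\log\sum_\eta e^{\beta(x+m)(\eta)}$, with $\beta=\log^3n$, and call the result $\tilde\Delta$. Then $\chi_n|\tilde\Delta-\Delta|\le C/\log n$. Let $\psi$ be bounded with three bounded derivatives, and put $H=\psi(\chi_n\tilde\Delta)$. The absolute values of the partial derivatives of order $i\le3$ of a smoothed maximum sum to at most $6\beta^{i-1}$. The corresponding sums for $H$ are therefore at most $C\log^9n$.

Replace the vectors $\Xi_{J^j}$ one at a time by their Gaussian counterparts. By Taylor's formula and (6.1), the expectation of $H$ changes by $O(n^{-c}\log^9n)$ in total. By Gaussian interpolation and Lemma 6.1, changing the covariance to $r_n^*+r_n$ has an effect of the same order. Finally, $H$ is unchanged if one number is added to all coordinates, so $r_n^*$ can be dropped. ∎

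**Proof of Theorem 3.2(ii).** Define $d_n>0$ by $\beta_n\Psi(d_n)=1$, and let $T_n=n^{1/3}d_n$. Since $d_n\asymp\min\{(\beta_nI)^{-1/2},\beta_n^{-1/3}\}$, we have $2\log T_n\sim a_n^2$. In particular, $T_n$ grows as a power of $n$. Passing to a subsequence, we may assume that
$$\beta_nId_n^2\to p\in[0,1],\qquad-(1-b)/(2d_n)\to x_*\in[-\infty,0].$$
Then, locally uniformly,
$$Q_n(x):=\beta_nk(d_nx)\to Q(x):=\tfrac12px^2+(1-p)\big(\tfrac13x_+^3-\tfrac23x_-^3\big).$$
By Lemma 4.2 and dominated convergence, $\Pi_n(d_nx_0)\to\pi^-/(\pi^-+\pi^+)$ for every $x_0>x_*$.

Let $E_n$ be the set of $x$ with $d_nx\in\mathcal D_n$ and $\Psi(d_nx)\le n^{-5/6}\log^2n$. Let $E_n'$ be its subset on which $d_nx\ge-(1-b)/2$. Both are intervals with endpoints tending to $x_*$ and $\infty$. On them $|T_nx|\le n^{1/15}$, and $Q_n(x)\ge cx^2-C$ by Lemma 4.2.

Call $x\in E_n$ admissible if $1+d_nx\ge S_{(n)}/2$. All points of $E_n'$ are admissible, and by (4.4) so is $\hat\delta/d_n$ whp. By (4.3), uniformly in admissible $x$,
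$$\frac{a_n}{\sigma n^{1/6}}\{L_n(1+d_nx)-L_n^0\}=\frac{a_n}\sigma\,\Xi_n(T_nx)-Q_n(x)+o_p(1).\tag{6.2}$$

Let $\Delta_n$ be the supremum of the left side over admissible $x\le x_0$, minus its supremum over admissible $x>x_0$. By Lemma 4.4 we may restrict the right side to grid points. Up to $o_p(1)$, therefore, $\Delta_n$ lies between two variables of the form $(a_n/\sigma)\Delta(\Xi_n)$, formed from $E_n'$ and from $E_n$, with $m(\eta)=-n^{5/6}k(n^{-1/3}\eta)$.

Apply Lemma 5.1 with $Z=Z_n/\sqrt{r_n(0)}$ and $\alpha_n=a_n\sqrt{r_n(0)}/\sigma$, followed by Lemma 6.2. Both variables converge in law to $\xi^--\xi^++\log(\pi^-/\pi^+)$, and hence so does $\Delta_n$. Whp, $\Delta_n>0$ implies $\hat\delta\le d_nx_0$, and this in turn implies $\Delta_n\ge0$. Thus
$$\mathbb P(\hat\delta\le d_nx_0)\to\pi^-/(\pi^-+\pi^+).$$
The limit is a continuous distribution function of $x_0$. This gives the uniform approximation by $\Pi_n$, and also $n^{-1/3}\log n=o_p(|\hat\delta|)$.

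Since $e_0\to0$, we have $F_\delta(t_0)-F_0(t_0)=\{F_0(t_0)+o(1)\}\delta$ on $\mathcal D_n$. The claim on $\hat F_n(t_0)$ now follows from (4.4).

For the likelihood ratio, repeat the argument with $P^-$ all grid points of $T_nE_n$ or of $T_nE_n'$, with $P^+=\{0\}$, and with $\chi_n=1/(\sigma a_n)$. Lemma 5.1 shows that $\chi_n\Delta(Z_n)\to1$ in probability. Lemma 6.2 and (6.2) complete the proof. ∎

**Proof of Theorem 3.1.** Here $b=1$ and $\kappa=\infty$, so $a_n=\frac13\sqrt{\log n}$ and $\beta_n=\nu_n^3/(3\sigma)$. If $\delta$ has distribution $\Pi_n$, then $\beta_n\delta^3/3$ is distributed as $\Gamma$. Apply Theorem 3.2(ii). ∎

**Proof of Theorem 3.2(i).** By (4.4), whp $n^{1/3}|\hat\delta|\le n^{-\varepsilon}$ for some $\varepsilon>0$. We may assume that $F_0(t_0)$ and $f_0(t_0)$ converge. Fix $x$, and put $u=F_0(t_0)+xn^{-1/3}$ and $\varphi=f_0(t_u)$.

By Lemma 2.1, Lemma 4.3(a) and (4.1), the point $n^{1/3}\{\hat F_n^{-1}(u)-t_u+u\hat\delta\}$ whp maximizes, over $|s|\le v^{1/3}\log n$, a process uniformly within $o(1)$ of $X_{u,\varphi}(s;y(u,0),y(u,0))$. The latter is distributed as $v^{-1/2}W(s)-\varphi s^2/(2v)$. Its maximizer is unique, well separated, and distributed as $(4v/\varphi^2)^{1/3}\mathbb C$.

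Now $\hat F_n(t_0)\ge u$ if and only if $\hat F_n^{-1}(u)\le t_0$, and $n^{1/3}(t_u-t_0)=x/\varphi+o(1)$. Hence
$$\mathbb P(\hat F_n(t_0)\ge u)=\mathbb P\big((4v\varphi)^{1/3}\mathbb C\le-x\big)+o(1).$$
By the symmetry of $\mathbb C$ this is (1.2). ∎

**Proof of Theorem 3.3.** (i) By scaling and a subsequence argument, it suffices to consider sequences as in Theorem 3.2. If $\kappa>1/6$, then $\hat\delta=O_p(d_n)$, and $d_n\le\beta_n^{-1/3}=O(\nu_n^{-1})$. If $\kappa\le1/6$, then (4.4) gives $|\hat\delta|\le n^{-1/3+o(1)}$ whp. The bound for $\hat F_n$ follows from (4.4) and $|F_\delta-F_0|\le C|\delta|$. Exactness follows from Theorem 3.1.

(ii) The density $g_0$ is $C$-Lipschitz. Over the subintervals of a given interval of length $4n^{-1/3}$, the empirical measure differs from the true one by $O_p(n^{-2/3})$. Hence, for each deterministic $s_0$,
$$\sup_{|s-s_0|\le n^{-1/3}}|\tilde g_n(s)-g_0(s_0)|=O_p(n^{-1/3}).$$
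If $s_0$ is the midpoint of the support of $g_0$, then $g_0(s_0)=1/\theta_0$ and $S_{(n)}/2=s_0+O_p(n^{-1/2})$. Also $F_0(t_0)=\theta_0g_0(t_0)$ for $t_0\le\theta_0$. This proves the upper bounds.

For the lower bounds, take $F_0$ uniform on $[0,1]$ and $\delta=n^{-1/3}$. The pairs $(1,F_0)$ and $(1+\delta,F_\delta)$ belong to $\mathcal P_A$, and they differ by order $n^{-1/3}$ in both targets. Lemma 4.2 gives $nK(\delta)=O(1)$, so Le Cam's two-point argument applies. ∎

## 7. Concluding remarks

Not knowing the width leaves the minimax rate unchanged. Estimating it by maximum likelihood, however, worsens the uniform rate from $n^{1/3}$ to $n^{5/18}(\log n)^{1/6}$, although the density of the observations is still estimated at Hellinger rate $n^{1/3}$. In the slow regime the MLE is distributed like a draw from a density proportional to $e^{-\beta_nk}$. A posterior distribution along the path $g_\delta$ would have the factor $n$ in place of $\beta_n$. Since $n^{1/18}$ grows very slowly, the limit laws should not be read as accurate approximations at ordinary sample sizes.

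We have not treated the critical value $\kappa=1/6$. For $\kappa<1/6$ we only bounded the error of $\hat\theta_n$, which was enough for (1.2). If $F_0(\theta_0)<1$, the other side of the dichotomy in [10], the representation (2.1) is not available. We expect a similar slowdown there when $U$ is uniform modulo $\theta_0$, as in the example of [10] with $F_0$ uniform on $[0,2]$, but we have no proof of this.

## 8. Appendix

### 8.1. Proof of Lemma 4.2

The bound $k\ge c\Psi$ is clear for $\delta\ge0$. For $-0.6I\le\delta<0$ we have $k\ge0.1I\delta^2\ge c\Psi$, and this range contains $[-(1-b)/2,0)$. If $\delta\in\mathcal D_n$ and $\delta<-0.6I$, then $|\delta|\le6n^{-2/5}$, so that $\Psi$ and $k$ are $O(1/n)$.

Taking expectations in (2.2) gives
$$K(\delta)=\log(1+\delta)+\int_0^1\Big\{\frac{G(t_u-u\delta)-G(t_u)}u-\frac{G(1+t_u+\bar u\delta)-G(1+t_u)}{\bar u}\Big\}\,du.$$
So $K(0)=K'(0)=0$, and almost everywhere
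$$K''(\delta)=-(1+\delta)^{-2}+\phi(\delta),\qquad\phi(\delta)=\int_0^1\{ug_0'(t_u-u\delta)-\bar ug_0'(1+t_u+\bar u\delta)\}\,du.$$

Extend $f_0$ from $[0,b]$ to a continuous function $\tilde f$ that is constant on both sides of this interval, and put
$$\tilde\phi(\delta)=\int_0^1\{u\tilde f(t_u-u\delta)+\bar u\tilde f(t_u+\bar u\delta)\}\,du.$$
Then $\tilde\phi(0)=1+I$. Since $\partial_u(t_u-u\delta)=1+O(e_0+|\delta|)$, integration by parts gives
$$\int_0^1u^2\tilde f'(t_u-u\delta)\,du=\int_0^1u^2\,d\{\tilde f(t_u-u\delta)-1\}+O(e_0+|\delta|)=O(e_0+|\delta|).$$
The other term of $\tilde\phi'$ is treated in the same way, so $\tilde\phi'(\delta)=O(e_0+|\delta|)$.

For $\delta\ge0$ we have $\phi=\tilde\phi$. For $\delta<0$, each of the two arguments of $\tilde f$ leaves $[0,b]$ on a set of $u$ of measure $|\delta|\{1+O(e_0+|\delta|)\}$. On this set the corresponding term of the integrand of $\tilde\phi$ is $1+O(e_0+|\delta|)$. If $|\delta|\le1-b$, the matching term of $\phi$ vanishes there, because $g_0$ is flat on $[b,1]$. So for $\delta\ge-(1-b)$,
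$$K''(\delta)=I+2\delta_+-4\delta_-+O\big((e_0+|\delta|)|\delta|\big).$$
Integrate twice, and use $e_0|\delta|^3\le CI^{1/3}|\delta|^3\le C|\delta|^{1/3}\Psi(\delta)$. This gives $|K-k|\le C|\delta|^{1/3}\Psi$. The remaining points of $\mathcal D_n$ have $|\delta|\le2n^{-2/5}$. For them the cruder estimate $K''=I+O(|\delta|)$ gives $K=k+O(1/n)$.

For the last claim, differentiate the equations $t_u-u\delta=s$ and $1+t_u+\bar u\delta=s$ with respect to $\delta$. The derivative of $\log u$ in the first, and of $\log\bar u$ in the second, is $\{1/f_0(t_u)-\delta\}^{-1}$. Hence $\delta\mapsto\log g_\delta(s)$ is $C$-Lipschitz, uniformly in $s\in(0,1+b)$. Moreover,
$$\int g_\delta-1=\theta^{-1}\int F_\delta(s-\theta)\{1-F_\delta(s)\}\,ds\le C|\delta|^3.$$
Since $\log^2x\le C(x-1-\log x)$ near $x=1$,
$$\int g_0\log^2(g_\delta/g_0)\le C\Big(K(\delta)+\int g_\delta-1\Big)\le C\{\Psi(\delta)+1/n\}.$$
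Apply Bernstein's inequality on a grid of mesh $1/n$, and extend by the Lipschitz property. Whp the sum $\sum_i\log(g_\delta/g_0)(S_i)$ is within $C\{\sqrt{n\Psi(\delta)\log n}+\log n\}$ of $-nK(\delta)$ on all of $\mathcal D_n$. Finally, $\sqrt{n\Psi\log n}\le n^{19/20}\Psi+n^{1/20}\log n$. ∎

### 8.2. Proof of Lemma 4.3

Strong approximation of inverse processes is used in a similar way in [8].

*The coupling.* By the theorem of Komlós, Major and Tusnády [12], we can arrange that whp $\#\{i:S_i\le s\}$ is uniformly within $C\log n$ of $nG(s)+\sqrt n\,\mathbb B(G(s))$, for a Brownian bridge $\mathbb B$. On an enlarged space write $\mathbb B(x)=W(x)-xW(1)$ and $W(G(s))=\int_0^s\sqrt{g_0}\,dB$, with $B$ a Brownian motion. Put $n'=n-\sqrt nW(1)$. We work on the event that the approximation holds, $|n'-n|\le\sqrt n\log n$, and $B$ satisfies (4.1).

Put $x_1=t_u-u\delta$ and $x_2=x_1+\theta=1+t_u+\bar u\delta$, so that $x_1\asymp u$ and $1+b-x_2\asymp\bar u$. The function $h\mapsto C_n(u,\theta,x_1+h)$ is nonincreasing to the left of $H=[-x_1,1+b-x_2]$ and nondecreasing to its right. For $h\in H$,
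$$\Gamma_n(h):=C_n(u,\theta,x_1)-C_n(u,\theta,x_1+h)=-n'D_\delta(h)+\sqrt n\,N(h)+O(v^{-1}\log n),\tag{8.1}$$
where
$$D_\delta(h)=\frac1u\int_{x_1}^{x_1+h}g_0\,ds-\frac1{\bar u}\int_{x_2}^{x_2+h}g_0\,ds,\qquad N(h)=\frac1{\bar u}\int_{x_2}^{x_2+h}\sqrt{g_0}\,dB-\frac1u\int_{x_1}^{x_1+h}\sqrt{g_0}\,dB.$$

*The drift.* While $t_u+h\in[0,b]$ we have $D_0'(h)=\{F_0(t_u+h)-u\}/v$. On the rest of $H$ the derivative $D_0'$ is zero or has the sign of $h$, and $|h|$ is at most twice its value at the nearest end of that range. Thus $D_0(h)\ge ch^2/v$ on $H$.

Since $g_0$ is Lipschitz, $|D_\delta'-D_0'|\le2A|\delta|$. If $t_u+h\in[|\delta|,b-|\delta|]$, the first order terms cancel and the difference is $O(\delta^2)$. Distinguishing whether or not $|\delta|\le v/(2A)$, we get for $|h|\le v/(2A)$
$$|D_\delta'(h)-D_0'(h)|\le C\min(|\delta|,\delta^2/v)\le C|\delta|^{5/3}v^{-2/3}\le Cn^{-1/3}v^{-2/3}.\tag{8.2}$$
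For larger $|h|$ the bound $2A|\delta|$ is negligible compared with $|h|/v$. Writing $h=(v/n)^{1/3}z$, we obtain
$$nD_\delta(h)\ge(n/v)^{1/3}(cz^2-C|z|),\qquad h\in H.$$

*The noise.* Since $\sqrt{g_0}$ is unimodal, integration by parts gives, for any constant $a$,
$$\Big|\int_x^{x+h}(\sqrt{g_0}-a)\,dB\Big|\le5\,\omega_n(|h|)\sup|\sqrt{g_0}-a|,\tag{8.3}$$
where the supremum is over the interval of integration. On the two intervals in $N(h)$ we have $g_0\le C(u+|h|)$ and $g_0\le C(\bar u+|h|)$, respectively. Taking $a=0$,
$$\sqrt n\,|N(h)|\le C\sqrt{n\log n}\,\{(|h|/v)^{1/2}+|h|/v\}+C/v.$$
The term linear in $|h|$ is at most a small multiple of $nh^2/v$, plus $Cv^{-1}\log n$. Hence
$$\Gamma_n(h)\le(n/v)^{1/3}\big\{-cz^2+C|z|+C\sqrt{|z|\log n}\big\}+Cv^{-1}\log n.\tag{8.4}$$
For $u\in J_n$ the right side is negative when $|z|>\log n$, and this includes both endpoints of $H$. This proves the first claim of (a).

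*Freezing the coefficients.* Let $u\in J_n$ and $|z|\le\log n$, so that $|h|=o(v)$. By (8.2) and the Lipschitz property of $f_0$,
$$n'D_\delta(h)=nf_0(t_u)h^2/(2v)+O\big((v^{-1}+\eta^2v^{-2/3})\log^3n\big).$$
On the first interval in the definition of $D_\delta$ we have $|\sqrt{g_0}-\sqrt u|\le A(u|\delta|+|h|)/\sqrt u$. The same holds on the second with $\bar u$ in place of $u$. By (8.3), replacing $\sqrt{g_0}$ by $\sqrt u$ and $\sqrt{\bar u}$, respectively, changes $\sqrt nN(h)$ by at most
$$C(n/v)^{1/3}(|\delta|+|h|/v)\log n\le C(|\eta|v^{-1/3}+v^{-1})\log^2n.$$

Because $\delta\in\mathcal D_n$ and $v\ge n^{-1/3}/2$, the first interval lies to the left of $(1+b)/2$ and the second to its right. Let $B_1$ have the increments of $-n^{1/6}B(n^{-1/3}\,\cdot)$ on the left part, and let $B_2$ have those of $n^{1/6}B(1+n^{-1/3}\,\cdot)$ on the right part. Extend both independently to the real line. Then (8.1) gives the second claim of (a).

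*Integration over $u$.* By (4.1) for $B_1$ and $B_2$, the process in (a) is negative for $v^{1/3}\log n<|s|\le\log n$. So we may maximize over $s$ in (a) and integrate over $J_n$, with total error $O(\log^4n+\eta^2\log^3n)$.

By (8.4), $\Lambda_n\le C\{(n/v)^{1/3}+v^{-1}\}\log n$ for all $u$. Hence the levels with $n^{-1}\le\min(u,\bar u)\le n^{-1/3}$ contribute $O(n^{1/9}\log n)$. Whp no observation lies within $C/n$ of $0$ or of $1+b$. In that case $\Lambda_n\le C_n(u,\theta,x_1)\le2n$ for the remaining levels, which contribute $O(1)$. This proves (b). ∎

### 8.3. Proof of Lemma 6.1

*The decomposition.* Write $\lambda=\lambda^\tau_{u,1}$ and
$$\lambda^\circ=\lambda-\mathbb E(\lambda\mid B_1)-\mathbb E(\lambda\mid B_2)+\mathbb E\lambda.$$
By orthogonality and the stationarity of increments,
$$\operatorname{Cov}\big(\lambda(y_1,y_2),\lambda(y_1+x_1,y_2+x_2)\big)=R^\tau_{u,1}(x_1)+R^\tau_{u,2}(x_2)+R^\tau_u(x_1,x_2).\tag{8.5}$$
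The three terms are the covariance functions of $\mathbb E(\lambda\mid B_1)$, $\mathbb E(\lambda\mid B_2)$ and $\lambda^\circ$. By (4.2), each is $O(v^{-2/3})$. The first two vanish at arguments exceeding $2\tau$ in absolute value.

The third term vanishes as soon as *one* of $|x_1|,|x_2|$ exceeds $2\tau$. For example, if $|x_1|>2\tau$, the two copies of $\lambda^\circ$ are conditionally independent and centered given $B_2$.

*The constant $\sigma$.* The unrestricted maximizer of $X_{u,1}$ is distributed as $(4v)^{1/3}\mathbb C$, which has exponential tails. Hence $\|\lambda^\infty_{u,1}-\lambda^\tau_{u,1}\|_2\le Cv^{-1/3}e^{-c\tau}$. Truncating at $|x|/3$ shows that all three terms in (8.5), taken at $x_1=x_2=x$, are bounded by $Cv^{-2/3}e^{-c|x|}$, uniformly in $\tau\le\infty$.

Take $\tau=\infty$. The variable $\lambda(x,x)$ depends only on the Brownian motion $W=\sqrt{\bar u}B_1+\sqrt uB_2$. Resampling $B_2$, or $B_1$, yields a copy of $W$ with correlation $\bar u$, or $u$. Scaling time by $(4v)^{1/3}$ and height by $(2/v)^{1/3}$ gives
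$$\sigma_u^2:=\int R_u^\infty(x,x)\,dx=(16/v)^{1/3}\{\gamma(1)-\gamma(u)-\gamma(\bar u)\}.$$
Thus $\sigma^2=\int_0^1\sigma_u^2\,du<\infty$.

For positivity, note that $\sigma_u^2=\lim_NN^{-1}\operatorname{Var}\int_0^N\lambda^\circ(x,x)\,dx$. Let $\xi_{1j},\xi_{2j},\xi_j$ be the increments of $B_1,B_2,W$ over $[j-1,j]$. The product $\xi_{1j}\xi_{2j}$ is orthogonal to functions of $B_1$ alone and of $B_2$ alone. Its conditional expectation given $W$ is $\sqrt v(\xi_j^2-1)$. Therefore
$$\mathbb E\{\lambda^\circ(x,x)\xi_{1j}\xi_{2j}\}=\sqrt v\,\mathbb E\{\lambda(x,x)(\xi_j^2-1)\}.$$

Condition on the part of $W$ that is independent of $\xi_j$. Then $\lambda(x,x)$ is a supremum of affine functions of $\xi_j$, whose slopes are bounded and not all equal. It is thus a convex, Lipschitz, nonaffine function $\phi(\xi_j)$. Two integrations by parts give $\mathbb E\phi(\xi_j)(\xi_j^2-1)=\int\Phi'\,d\phi'>0$.

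Let $Y_N=\sum_{j=1}^N\xi_{1j}\xi_{2j}$, which has variance $N$. Keeping only the terms with $x\in[j-1,j]$, we get
$$\mathbb E\Big\{Y_N\int_0^N\lambda^\circ(x,x)\,dx\Big\}\ge c_uN$$
for some $c_u>0$. By the Cauchy–Schwarz inequality, $\sigma_u^2\ge c_u^2>0$.

*The function $r_n$.* Now take $\tau=\log n$ and $J^0=[n^{-1/100},1-n^{-1/100}]$, and define
$$r_n(\zeta)=\int_{J^0}\!\int R_u^\tau(x,x+\zeta)\,dx\,du,\qquad r_n^*=\int_{J^0}\!\int\{R^\tau_{u,1}(x)+R^\tau_{u,2}(x)\}\,dx\,du.$$
For each $u$, the inner integral in $r_n$ is the limiting covariance function of $\zeta\mapsto N^{-1/2}\int_0^N\lambda^\circ(x,x+\zeta)\,dx$. So $r_n$ is positive semidefinite, and similarly $r_n^*\ge0$. By the support property, $r_n(\zeta)=0$ for $|\zeta|>4\tau$. By dominated convergence, $r_n(0)\to\sigma^2$.

For $|\zeta|\le1$, the Hölder continuity of $B_2$ gives $\|\lambda(x,x+\zeta)-\lambda(x,x)\|_2\le Cv^{-1/2}\tau|\zeta|^{1/3}$. Hence
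$$r_n(0)-r_n(\zeta)\le C\tau^2|\zeta|^{1/3}\int_0^1v^{-5/6}\,du.$$
For $|\zeta|>1$ this bound is trivial.

*The covariance of $\Xi_n$.* By Lemma 4.4, replacing $J_n$ by $J^0$ changes the covariance by $O(n^{-c})$. It remains to evaluate
$$n^{1/3}\int_{J^0}\int_{J^0}\operatorname{Cov}(\lambda_n(u,\eta),\lambda_n(u',\eta'))\,du'\,du.\tag{8.6}$$
Put $\zeta=\eta'-\eta$. For fixed $u$, substitute $x=y(u',\eta')-y(u,\eta)$. Since $e_0\le Cn^{-1/18}$, we have $dx=n^{1/3}\{1+O(n^{-1/18})\}\,du'$.

The integrand vanishes unless $|x|\le2\tau$ or $|x+\zeta|\le2\tau$. This set of $x$ has measure at most $8\tau$, and on it $|u'-u|\le Cn^{-4/15}$. On this set, replace the parameters $(u,f_0(t_u))$ and $(u',f_0(t_{u'}))$ of the two maxima by $(u,1)$, keeping their arguments. Each maximum changes in $L_2$ by at most
$$C\tau^2\big(|u-u'|v^{-2}+e_0v^{-1}\big)\le n^{-1/25}.$$
The integrand then becomes (8.5), with $x_1=x$ and $x_2=x+\zeta$.

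The values of $u$ within $Cn^{-4/15}$ of an endpoint of $J^0$ contribute $O(n^{-c})$. For all other $u$, the range of $x$ contains the support of the integrand. So (8.6) equals $r_n^*+r_n(\zeta)+O(n^{-c})$. ∎
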